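\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Hardness of Half-Truths through Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer can be misled by evidence that is accurate but incomplete. Estornell, Das, and Vorobeychik model this with an attacker who hides up to $k$ variables of a dynamic Bayes network from an unsuspecting observer. Their main theorem says that the best attack is NP-hard to approximate within any polynomial factor. We give a proof that uses no probability estimates: in a network with fair-coin priors and one monotone transition, a mask has positive value exactly when it is a vertex cover of a given graph. The same proof excludes every finite approximation factor. We also recover the randomized and targeted versions of the theorem, and shorten the analysis showing that masking can cause nearly maximal distortion.
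\end{abstract}

\section{Introduction}

One need not lie in order to mislead. A seller can leave a failed inspection out of a report, and a campaign can release only its favorable polls. A reader who takes the gaps to be accidental will fill them in from prior beliefs, and may end up far from the truth.

\citet{EDV20} call such omissions \emph{half-truths}, and study them in a two-stage Bayes network. They show first that half-truths can be very damaging. They then prove their main result: unless P${}={}$NP, no polynomial-time algorithm approximates the most damaging omission within a polynomial factor (Theorem~3 of the arXiv version). Their reduction from SAT uses priors of $2^{-2n}$, so that hiding a bit almost amounts to flipping it. The analysis expands the posterior over all completions of the hidden bits, bounds it from above for unsatisfying assignments and from below for satisfying ones, and compares the resulting gap with the approximation factor.

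We show that all of these steps can be dropped. Suppose that every bit is in fact $0$, and that the observer is predicting a \emph{monotone} function of the bits. The observer then considers the outcome $1$ possible exactly when setting all the hidden bits to $1$ would produce it. Thus, to have any effect at all, the attacker must solve a covering problem within its budget. This gives a one-paragraph proof of Theorem~\ref{thm:main}, which excludes every finite factor and uses only uniform priors. Before that proof, we briefly revisit the distortion result; the two arguments are independent.

\medskip
\noindent{\bf Related Work } The instance we use has appeared in another setting. \citet[Proposition~5]{BMPS20} use the vertex cover formula at the all-zero input to show that it is NP-hard to decide whether \emph{flipping} at most $k$ bits can change the output of a neural network. Our contribution is to observe that the same instance settles the approximability of \emph{hiding} bits. The principle that a multiplicative approximation must distinguish zero from a positive number is also old, and is familiar from the hardness of probabilistic inference \citep{Cooper90,DL93,Roth96}. Those results do not apply directly, since our algorithms output a mask and need not estimate its value.

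A second related line of work asks which inputs of a classifier to fix when the others are drawn uniformly at random \citep{WMHK21,Koz23}. As Kozachinskiy explains, the argument of W\"aldchen et al.\ gives a hardness gap for what is, in our terms, masking without a budget. It replaces each variable of a SAT instance by a long conjunction of fresh variables, and shows that these conjunctions take their intended values with high probability. Our proof needs neither the gadget nor the estimate.

\section{Preliminaries}

We use the model of \citet{EDV20}. A network has two stages of binary variables, $\X^0=(X^0_1,\dots,X^0_n)$ and $\X^1=(X^1_1,\dots,X^1_n)$. The stage-0 variables are independent, with given priors $\Prob(X^0_i=1)$. Given $\X^0$, the stage-1 variables are independent, and each has a transition function specifying its probability of being $1$. As in the original hardness proof, a transition function may be given by a Boolean formula in the stage-0 variables.

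The attacker sees the realization $\x^0$ of $\X^0$ and picks a \emph{mask} $\eta\subseteq[n]=\{1,\dots,n\}$, which is \emph{feasible} if $|\eta|\le k$. The observer sees $x^0_i$ for $i\notin\eta$ and, unaware of the attacker, treats the other bits as independent draws from their priors. Once $\x^0$ is fixed, we write $\X^1$ for a draw of stage 1 given all of $\x^0$, and $\X^1_\eta$ for an independent draw from the observer's posterior.

Fix $p\in\{1,2,\dots\}\cup\{\infty\}$. In \emph{Deception by Bayes Network Masking} (DBNM), the input is a network, a realization $\x^0$ and a budget $k$, and the goal is a feasible mask maximizing
\[
V(\eta)=\E\,\|\X^1-\X^1_\eta\|_p .
\]
In the targeted version (TDBNM), the input also specifies the distribution of an independent target vector $\X^1_\alpha$, and the goal is a feasible mask minimizing
\[
W(\eta)=\E\,\|\X^1_\alpha-\X^1_\eta\|_p .
\]
A \emph{$\rho$-approximation} returns a feasible mask with $V(\eta)\ge\mathrm{OPT}/\rho$ in the first case, and with $W(\eta)\le\rho\cdot\mathrm{OPT}$ in the second. The factor $\rho\in[1,\infty)$ may depend on the instance.

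A \emph{vertex cover} of a graph is a set of vertices meeting every edge. The only outside result we use is that \textsc{Vertex Cover}, the problem of deciding whether a given graph has a vertex cover of size at most a given $k$, is NP-complete \citep{Karp72}.

\section{A Few Omissions Can Do the Work of a Lie}

We begin with how much harm a mask can do. The network below is that of \citet[Theorem~2]{EDV20}; only the analysis differs. Their proof takes the two extremal distributions to have independent coordinates, and evaluates the distance to a mixture by averaging. We state what is needed explicitly.

\begin{definition}
A nonnegative function $D$ of two distributions \emph{respects mixtures} if $D\big(A,(1-\delta)B+\delta A\big)\ge(1-\delta)D(A,B)$ for all $A,B$ and all $\delta\in[0,1]$.
\end{definition}

Total variation and the expected $\ell_p$ distances above respect mixtures, and each is maximized by a pair of point masses. Some condition beyond nonnegativity is necessary: if $D$ is the indicator that two distributions have disjoint supports, then no mask achieves a positive distance, because the observer never rules out the truth.

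\begin{proposition}\label{prop:lie}
Let $D$ respect mixtures, let $A,B$ be product distributions on $\{0,1\}^n$, let $k\ge1$, and put $t=\min\{k,\sqrt n\}$. Then some network satisfies
\[
\E_{\X^0}\Big[\max_{|\eta|\le k}D(\X^1,\X^1_\eta)\Big]\ \ge\ \Big(1-\frac3{\sqrt t}\Big)D(A,B).
\]
\end{proposition}

\begin{proof}
Give each stage-0 bit the prior $q=\sqrt t/n$, and let $m$ be the number of ones. Let stage 1 have distribution $B$ if $m=0$, and $A$ otherwise. We have $\Prob(m=0)\le e^{-\sqrt t}\le1/\sqrt t$, and $\Prob(m>t)\le1/\sqrt t$ by Markov's inequality. When $1\le m\le t$, hide the ones. The true distribution is then $A$, while the observer's is $(1-\delta)B+\delta A$ with $\delta\le tq\le1/\sqrt t$. The expectation is therefore at least $(1-2/\sqrt t)(1-1/\sqrt t)D(A,B)$, which implies the claim.
\end{proof}

In particular, if the maximum of $D$ is attained at product distributions, then any budget tending to infinity with $n$ achieves a $1-o(1)$ fraction of that maximum.

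\section{Computational Complexity of Choosing a Half-Truth}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix any $p$. If DBNM has a deterministic polynomial-time $\rho$-approximation for some finite $\rho$, polynomial or not, then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $G=([n],E)$ and $k$ be an instance of \textsc{Vertex Cover}; we may assume $E\ne\emptyset$. Take budget $k$, all priors $1/2$, the realization $\x^0=(0,\dots,0)$, and the transitions
\[
X^1_1=\bigwedge_{\{u,v\}\in E}\big(X^0_u\vee X^0_v\big),
\qquad X^1_2=\dots=X^1_n=0 .
\]
Thus $X^1_1=1$ exactly when $S=\{i:X^0_i=1\}$ is a vertex cover. In reality $S$ is empty, so $\X^1$ is the zero vector. To the observer, $S$ is a uniformly random subset of $\eta$. Hence, for every $p$,
\begin{equation}\label{eq:value}
V(\eta)=\Prob\big(\text{the random set }S\subseteq\eta\text{ is a vertex cover}\big).
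\end{equation}
If $\eta$ is a cover, this is positive, since $S=\eta$ can occur. If $\eta$ is not a cover, it is zero, since no subset of $\eta$ is a cover. So if $G$ has a cover of size at most $k$, then $\mathrm{OPT}>0$, and the approximation must return a feasible mask of positive value, that is, such a cover. Checking whether the returned mask is a cover therefore decides \textsc{Vertex Cover} in polynomial time.
\end{proof}

The proof does not owe its brevity to the choice of \textsc{Vertex Cover} over SAT. Given a CNF formula on $k$ variables, add the clause $b\vee\neg b$ for each variable $b$, use one stage-0 node per literal, and call a set of literals a cover if it meets every clause. The covers of size at most $k$ are exactly the satisfying assignments, and the argument is unchanged.

Next we turn to randomized algorithms, and obtain Theorem~4 of \citet{EDV20}, again for every finite factor.

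\begin{theorem}\label{thm:rand}
Fix any $p$. If a randomized polynomial-time algorithm returns a $\rho$-approximate mask for DBNM with probability at least a constant $c>0$, for some finite $\rho$, then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Run the algorithm independently $\lceil1/c\rceil$ times on the instance above, and accept if some output is a cover of size at most $k$. A no-instance is never accepted, and a yes-instance is accepted with probability at least $1-1/e$. So \textsc{Vertex Cover} is in RP.
\end{proof}

The targeted problem (their Corollary~5) asks for a minimum, so here we change the prior and use one union bound.

\begin{corollary}\label{cor:target}
Fix any $p$. A polynomial-time, polynomial-factor approximation for TDBNM implies $\mathrm{P}=\mathrm{NP}$ if it is deterministic, and $\mathrm{RP}=\mathrm{NP}$ if it is randomized with constant success probability.
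\end{corollary}

\begin{proof}
Use the same instance with priors $1-2^{-n}$ and the constant target $(1,0,\dots,0)$. The observer's set $S$ now contains each element of $\eta$ independently with probability $1-2^{-n}$, and $W(\eta)=\Prob(S\text{ is not a cover})$. This equals $1$ if $\eta$ is not a cover, and is at most $\Prob(S\ne\eta)\le n2^{-n}$ if it is. The instance has size polynomial in $n$, so the approximation factor is below $2^n/n$ for all large $n$; smaller graphs are solved by brute force. An approximate solution is therefore a cover whenever a feasible cover exists, and we conclude as in Theorems~\ref{thm:main} and~\ref{thm:rand}.
\end{proof}

Finally, we comment on the budget, which the original reduction does not use. It is essential for excluding \emph{all} finite factors: with $k=n$ and priors in $(0,1)$, hiding everything has positive value whenever any mask does. Hardness for polynomial factors does persist at $k=n$, and follows from the union bound just used. Replace the cover formula by any formula $\Phi$ that is false at the all-zero input, keep the priors $1-2^{-n}$, and identify sets with assignments. Then $V(\eta)=\E\,\Phi(S)$ is within $n2^{-n}$ of $\Phi(\eta)$, so for large $n$ a polynomial-factor approximation finds a satisfying assignment if there is one. This variant is essentially the reduction of \citet{EDV20}, and Theorem~\ref{thm:main} does not depend on it.

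\section{Conclusion}

The inapproximability of optimal half-truths follows from the fact that a set containing a vertex cover is itself a vertex cover. By \eqref{eq:value}, it is NP-hard to decide whether a budgeted attacker can change the observer's prediction at all, even with uniform priors and a single nonconstant transition given by a monotone 2-CNF formula. For the same reason, Theorems~\ref{thm:main} and~\ref{thm:rand} hold for any fixed rational prior in $(0,1)$, and for any distance that is zero on equal distributions and positive on distinct ones.

\end{document}
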